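\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sm}{\mathrm{softmax}}

\title{On the Performance of Categorical Temporal Difference Learning With the Cross-Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The C51 algorithm predicts a return distribution with a softmax and trains it by cross-entropy against a bootstrapped target. Existing convergence proofs change this update, even for a lookup table. We analyze the update itself. For tabular policy evaluation we prove almost sure convergence on every finite Markov reward process. For neural networks of width $m$, trained with a projection onto a ball of fixed radius, we bound the squared Wasserstein error by $O(\epsilon^2)+\tilde O(1/m)+\tilde O(1/\sqrt T)$, where $\epsilon$ is an approximation error of the logits. For control the answer is negative: we construct a finite problem with a unique optimal policy on which tabular C51 fails to converge.
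\end{abstract}

\section{Introduction}

Distributional reinforcement learning estimates the law of the return. The C51 algorithm of Bellemare et al.\ (2017) represents this law by a softmax over a fixed grid. At each step it forms a target from its own prediction at the next state and takes a gradient step on the cross-entropy to that target. The same update drives Rainbow (Hessel et al., 2018), and Farebrother et al.\ (2024) give evidence that the cross-entropy loss accounts for much of its success.

The theory has developed around other updates. Rowland et al.\ (2018) replaced the gradient step by a \emph{mixture update}, which averages the old probability vector with the target. They proved that the tabular mixture update converges, both for evaluation and for control, and left the cross-entropy update open. Peng et al.\ (2024) obtained sample complexity bounds for the mixture update. With linear function approximation, Bellemare et al.\ (2019) and Peng et al.\ (2025) remove the softmax, allow signed measures, and use a quadratic loss. Wu et al.\ (2023) keep the logarithmic loss, but solve a maximum likelihood problem in every iteration and assume Bellman completeness. The closest work is Kastner et al.\ (2025), who study the tabular softmax with the cross-entropy loss and prove convergence of a preconditioned version. We know of no general convergence theorem for the unmodified update, with or without function approximation.

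In this paper we show that the unmodified update converges for evaluation and can fail for control. The tabular evaluation result covers the last iterate from any initialization. It allows the limit to give zero probability to some grid points, in which case the logits are unbounded. The neural result needs no Bellman completeness, and along a single trajectory it needs no mixing assumption.

Our method comes from Tian et al.\ (2023). Building on Ollivier (2018) and Liu and Olshevsky (2021), they analyze scalar neural temporal difference (TD) learning as a \emph{gradient splitting} with errors. The inner product of the mean update with the direction to a good parameter is a Dirichlet-type quadratic form, up to an error that vanishes as the network becomes nearly linear. A softmax does not become linear at any width, so their theorem does not apply here. We show that the same inner product is instead an \emph{entropic} Dirichlet form, for a Markov chain on pairs of states and grid points. Only the logits then have to be nearly linear.

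\section{Preliminaries}

\subsection{Markov Reward Processes}

A fixed policy defines a Markov reward process on a standard Borel space $S$, whose elements may be state--action pairs. From $s$, the process produces a reward $r$ and a next state $s'$. We write $Pf(s)=\E[f(s')\mid s]$, and $\gamma\in(0,1)$ is the discount factor. A transition may be marked terminal. It then has discount $0$, and $s'$ starts the next episode.

We let $\mu$ be a stationary distribution of $P$ and write $\mu(f)=\int f\,d\mu$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\subsection{Sampling Models}

The algorithm sees transitions $(s_t,r_t,s_t')$. Under \emph{i.i.d.\ sampling} they are independent, with $s_t\sim\mu$ unless another distribution is named. Under \emph{Markov sampling}, $s_0\sim\mu$ and $s_{t+1}=s_t'$.

\subsection{Categorical Return Distributions}

Fix atoms $z_1<\dots<z_N$ with $N\ge2$, and let $\Delta=z_N-z_1$. For $y\in\mathbb R$, clip $y$ to $[z_1,z_N]$ and let $\mathsf e(y)$ be the distribution on the two neighboring atoms whose mean is the clipped value. A transition defines the column-stochastic matrix $M$ whose $j$th column is $\mathsf e(r+\gamma z_j)$, or $\mathsf e(r)$ if the transition is terminal.

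A \emph{prediction} $p$ measurably assigns a distribution $p(s)$ on the atoms to each state. The categorical Bellman operator is
\[
(\T p)(s)=\E[Mp(s')\mid s].
\]
The distributions $\mathsf e(y)$ are stochastically ordered, so their Wasserstein distance satisfies $W_1(\mathsf e(y),\mathsf e(y'))\le|y-y'|$. By convexity of $W_1$,
\begin{equation}\label{contract}
W_1(\T p(s),\T p'(s))\le\gamma\,\E[W_1(p(s'),p'(s'))\mid s].
\end{equation}
Hence $\T$ has a unique fixed point $p_*$, and $\T^kp\to p_*$ uniformly. This is the limit of the mixture update in Rowland et al.\ (2018). We define the error and the Bellman residual of $p$ as
\[
\W_p(s)=W_1(p(s),p_*(s)),\qquad \Res_p(s)=\KL(\T p(s)\,\|\,p(s)).
\]

\subsection{Neural Network Based Approximation}

The model is $p_\theta(s)=\sm(\ell(s,\theta))$, with logits $\ell(s,\theta)\in\mathbb R^N$. Let $\Theta$ be the closed ball of radius $\omega$ around the initial point $\theta_0$.

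\begin{assumption}\label{net}
For all $s\in S$ and $\theta\in\Theta$, the Jacobian satisfies $\|\nabla_\theta\ell(s,\theta)\|\le G$. The gradient of each coordinate $\ell_i(s,\cdot)$ is $L$-Lipschitz on $\Theta$.
\end{assumption}

Linear logits have $L=0$. For deep networks, consider the fully connected architecture of Tian et al.\ (2023), with fixed depth, width $m$, a Lipschitz and smooth activation, and $N$ outputs. Under their assumptions on the inputs and the initialization, their Lemmas A.10 and A.11, applied to each output, give
\begin{equation}\label{wide}
G=O(1),\qquad L=\tilde O(m^{-1/2})
\end{equation}
for fixed $\omega$ and $N$. The second bound is due to Liu et al.\ (2020).

\subsection{Categorical TD}

A gradient step on the cross-entropy, with the target held fixed, is
\begin{equation}\label{update}
\theta_{t+1}=\theta_t+\alpha_tg_t,\qquad
g_t=\nabla_\theta\ell(s_t,\theta_t)^T\big(M_tp_{\theta_t}(s_t')-p_{\theta_t}(s_t)\big).
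\end{equation}
We call this \emph{Categorical TD}. Its projected version projects onto $\Theta$ after each step. In the \emph{tabular} case, $S$ is finite and $\ell(s,\theta)=\theta(s)$. We abbreviate $p_t=p_{\theta_t}$, $\W_t=\W_{p_t}$ and $\Res_t=\Res_{p_t}$.

Since $p_*$ often has zero entries, we cannot measure approximation error against $\log p_*$. We call a prediction $q$ a \emph{$(\delta,\Lambda)$-reference} if, entrywise,
\[
\T q\le e^{\delta}q,\qquad q\ge e^{-\Lambda}.
\]
If $p_*$ is bounded away from zero, it is a reference with $\delta=0$. In general, let $\mathsf u$ be the uniform prediction and put
\[
q_\delta=(1-e^{-\delta})\sum_{k\ge0}e^{-k\delta}\,\T^k\mathsf u,\qquad 0<\delta\le1.
\]
Shifting the sum gives $\T q_\delta\le e^\delta q_\delta$, and its first term gives $q_\delta\ge\delta/(2N)$. So $q_\delta$ is always a $(\delta,\log(2N/\delta))$-reference. Also $q_\delta\to p_*$ as $\delta\to0$.

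We say that $\hat\theta$ is an \emph{$\epsilon$-approximation} of $q$ if
\[
\mu(\varepsilon^2)\le\epsilon^2,\qquad\text{where}\quad
\varepsilon(s)=\min_{c\in\mathbb R}\|\ell(s,\hat\theta)-\log q(s)-c\mathbf 1\|_\infty .
\]

\section{Our Main Results}

We measure performance by the normalized error at the sampled states,
\[
\mathcal E_T=\frac{2(1-\gamma)^2}{\Delta^2}\cdot\frac1T\sum_{t=0}^{T-1}\E\big[W_1(p_t(s_t),p_*(s_t))^2\big].
\]
Under i.i.d.\ sampling, each summand is the usual stationary-weighted error $\E\,\mu(\W_t^2)$. Under Markov sampling, it is the error of the prediction made on arrival at $s_t$.

\begin{theorem}\label{main}
Suppose Assumption \ref{net} holds and some $\hat\theta\in\Theta$ is an $\epsilon$-approximation of a $(\delta,\Lambda)$-reference. Run projected Categorical TD with constant step-size $\alpha$.
\begin{enumerate}
\item[(a)] Under i.i.d.\ sampling,
\[
\mathcal E_T\le\frac{\omega^2}{\alpha T}+2\alpha G^2+2\delta+2(\epsilon+2L\omega^2)^2 .
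\]
\item[(b)] Under Markov sampling, the same bound holds with $3\Lambda/T+7\Lambda\alpha G^2$ added.
\end{enumerate}
In particular, with \eqref{wide}, the reference $q_\delta$, and $\alpha=\delta=T^{-1/2}$, both cases give
\[
\mathcal E_T\le O(\epsilon^2)+\tilde O(1/m)+\tilde O(1/\sqrt T).
\]
\end{theorem}

The reference appears only in the analysis, and the error is measured against $p_*$ itself. Because $\log q_\delta$ is bounded, the approximation term can be removed without any regularity assumption on the process. Let $S$ be a Borel subset of the unit ball of $\mathbb R^d$, let $\tilde s=(s,1)$ and $\sigma(y)=\log(1+e^y)$, and take
\begin{equation}\label{shallow}
\ell_i(s,\theta)=\frac1{\sqrt m}\sum_{k=1}^m b_{ik}\,\sigma(\tilde s^T\theta^k),\qquad m\text{ even}.
\end{equation}
For $k\le m/2$, draw $\theta_0^k$ from the standard Gaussian and the $b_{ik}$ as uniform signs, all independently. The other half of the units are copies with $b$ negated.

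\begin{corollary}\label{universal}
For the network \eqref{shallow}, with $\alpha=T^{-1/2}$ and either sampling model,
\[
\lim_{\omega\to\infty}\ \limsup_{m,T\to\infty}\ \E_{\theta_0,b}[\mathcal E_T]=0 .
\]
\end{corollary}

The next two results concern the algorithm without projection. We call deterministic positive step-sizes \emph{admissible} if they are nonincreasing, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

\begin{theorem}\label{as}
Run \eqref{update} from any $\theta_0$ with admissible step-sizes.
\begin{enumerate}
\item[(a)] In the tabular case, suppose that sampling is i.i.d.\ with $s_t$ drawn from any fully supported distribution $\xi$, or that sampling is Markov and $P$ is irreducible. Then $p_t\to p_*$ almost surely.
\item[(b)] Suppose $\ell(s,\theta)=\Phi(s)\theta$ with $\|\Phi(s)\|\le G$, and $p_*=p_{\theta_*}$ for some $\theta_*$. Under i.i.d.\ sampling from $\mu$, $\mu(\W_t^2)\to0$ almost surely.
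\end{enumerate}
\end{theorem}

For control, tabular C51 keeps logits for each state--action pair. It applies \eqref{update} using the action with the largest predicted mean at the next state. Rowland et al.\ (2018, Theorem 2) show that the mixture version converges if the optimal policy is unique and no target is clipped. That theorem does not extend to the cross-entropy update.

\begin{theorem}\label{control}
There are a finite episodic Markov decision process with a unique optimal policy, a grid of three atoms on which no target is clipped, a fully supported distribution on state--action pairs, and a constant $C$ with the following property. Run tabular C51 from $\theta_0=0$, with i.i.d.\ samples from this distribution and admissible step-sizes. With probability at least $1-C\sum_t\alpha_t^2$, the greedy policy is suboptimal infinitely often, and the predicted means do not converge to the optimal action values.
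\end{theorem}

The failure probability tends to one as the step-sizes are scaled down, so the failure is not caused by sampling noise.

\section{Distinguishing Feature of Our Analysis}

It is natural to look for a distance between $p_t$ and $p_*$ that decreases along the mean path. The difficulty is that the Jacobian of the softmax, which varies with the state and with time, stands between the update and the change in $p_t$. A gradient splitting argument tracks the Euclidean distance between \emph{parameters}, where this Jacobian does not appear.

In the setting of Theorem \ref{as}(b), the mean update $\bar g$ satisfies
\[
(\theta_*-\theta)^T\bar g(\theta)=\mathcal N(p_\theta),\qquad
\mathcal N(p)=\mu\Big(\Big\langle p-\T p,\ \log\frac p{p_*}\Big\rangle\Big).
\]
To interpret $\mathcal N$, draw a stationary transition, an atom $j\sim p_*(s')$, and an atom $i$ from the $j$th column of $M$. Then $X=(s',j)$ and $X'=(s,i)$ have the same law. They form one step of a stationary chain that carries the return backward in time. With $h=p/p_*$,
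\[
\mathcal N(p)=\E\big[h(X)(\log h(X)-\log h(X'))\big].
\]
This is the entropy dissipation form from the theory of logarithmic Sobolev inequalities (Diaconis and Saloff-Coste, 1996). For $h=1+f$ with $f$ small, its leading term is $\frac12\E(f(X)-f(X'))^2$, the squared Dirichlet semi-norm of the lifted chain. The data processing inequality gives $\mathcal N(p)\ge\mu(\Res_p)$, and \eqref{contract} turns the residual into an error bound. No spectral gap of the lifted chain is needed.

Zeros of $p_*$ require two further steps. First, we compare with the reference $q_\delta$, much as analyses of separable logistic regression compare with a point of logarithmic norm (Ji and Telgarsky, 2020). This gives convergence on average. Second, for the last iterate we must show that a logit which has become very negative cannot climb back. Lemma \ref{noreturn} does this with a polyhedral Lyapunov function.

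\section{Examples}

Two examples show where the argument stops. Both use $\gamma=1/2$ and the atoms $z=(-1,0,1)$.

\paragraph{Scalar targets.} The two-hot method (Schrittwieser et al., 2020) keeps the softmax and the cross-entropy but uses the target $\mathsf e(r+\gamma z^Tp_\theta(s'))$. This target is not the image of $p_\theta(s')$ under a stochastic matrix. An exact solution can then be unstable, even on-policy.

Let two states alternate, with logits $\phi_s\theta$, where $\theta\in\mathbb R^3$ and $(\phi_1,\phi_2)=(1,3)$. Let the reward at $s$ be $\pm v_s$ with equal probability, where $(v_1,v_2)=(1/4,1/109)$. At $\theta_*=(0,\log6,0)$, both the prediction and the mean target equal $(v_s/2,1-v_s,v_s/2)$. In the direction $z$, the prediction at $s$ has derivative $\phi_sv_sz/2$, and the mean target has derivative $\gamma\phi_{s'}v_{s'}z/2$. So $z$ is an eigenvector of the Jacobian of the mean update, with eigenvalue
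\[
\tfrac14\big[\tfrac32(v_1+v_2)-v_1-9v_2\big]=\tfrac{49}{3488}>0 .
\]

\paragraph{Control.} We now describe the process in Theorem \ref{control}. Identify a distribution on the atoms with its moments $(v,u)=(\E z,\E z^2)$. It has full support exactly when $|v|<u<1$. For a large even $J$, put
\[
\beta=\frac1{32J},\qquad \tau_k=\frac14+\frac{2k-1-J}{64J}\quad(k=1,\dots,J).
\]
The states are $x,y_1,\dots,y_J$, and episodes start at $x$. All rewards lie in $\{-1,0,1\}$, and nonterminal rewards are zero, so no target is clipped.
\begin{itemize}
\item At $x$, the only action leads to a uniformly chosen $y_k$.
\item At $y_k$, action $0$ ends the episode with a reward of moments $(\frac12,\frac58)$.
\item At $y_k$, action $1$ moves to $x$ with probability $\beta$. Otherwise it ends the episode with a reward of moments $(1-\beta)^{-1}(\frac12-\frac{\beta\tau_k}2,\frac78)$.
\end{itemize}
Action $1$ looks better when the predicted mean at $x$ exceeds $\tau_k$. The two actions have almost the same mean but different second moments. A rise in the predicted mean at $x$ therefore raises the second moment of its target, and the softmax converts this into a further rise of the mean. Lyle et al.\ (2019) already observed that nonlinear distributional updates need not move the mean as scalar updates do. Appendix C shows that here the effect prevents convergence.

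\section{Conclusions}

The cross-entropy update of C51 acts as a gradient splitting with an entropic Dirichlet form. This gives almost sure convergence for tabular evaluation and finite-time bounds for wide networks. With greedy action selection, the update can fail even in a table. Our results assume fixed sampling frequencies and no target network, and the neural bound is useful only when the logits are nearly linear on $\Theta$. The counterexample uses nonuniform sampling, and we have not determined whether uniform sampling admits one.

\section*{References}
{\small\setlength{\parindent}{0pt}
M. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.

M. Bellemare, N. Le Roux, P. Castro, S. Moitra. Distributional reinforcement learning with linear function approximation. AISTATS, 2019.

A. Benveniste, M. M\'etivier, P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

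G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 1989.

P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 1996.

J. Farebrother et al. Stop regressing: Training value functions via classification for scalable deep RL. ICML, 2024.

M. Hessel et al. Rainbow: Combining improvements in deep reinforcement learning. AAAI, 2018.

Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

T. Kastner, M. Rowland, Y. Tang, M. Erdogdu, A. Farahmand. Categorical distributional reinforcement learning with Kullback--Leibler divergence: Convergence and asymptotics. ICML, 2025.

C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS, 2020.

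R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. ICML, 2021.

C. Lyle, P. Castro, M. Bellemare. A comparative analysis of expected and distributional reinforcement learning. AAAI, 2019.

Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

Y. Peng, L. Zhang, Z. Zhang. Statistical efficiency of distributional temporal difference learning. NeurIPS, 2024.

Y. Peng, K. Jin, L. Zhang, Z. Zhang. A finite sample analysis of distributional TD learning with linear function approximation. arXiv preprint, 2025.

M. Rowland, M. Bellemare, W. Dabney, R. Munos, Y. W. Teh. An analysis of categorical distributional reinforcement learning. AISTATS, 2018.

R. Schapire, M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \emph{Machine Learning}, 1996.

J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. \emph{Nature}, 2020.

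H. Tian, I. Paschalidis, A. Olshevsky. On the performance of temporal difference learning with neural networks. ICLR, 2023.
}

\appendix

\section{Proof of the Main Result}

\subsection{Useful Lemmas}

The first lemma passes from the residual to the error.

\begin{lemma}\label{res}
For every prediction $p$, pointwise on $S$,
\begin{equation}\label{respoint}
\W_p^2\le\frac{\Delta^2}{2(1-\gamma)}\Res_p+\gamma P\W_p^2 .
\end{equation}
Hence $\mu(\W_p^2)\le\frac{\Delta^2}{2(1-\gamma)^2}\mu(\Res_p)$, and the same holds with $\sup_s$ in place of $\mu$.
\end{lemma}

\begin{proof}
We have $W_1(a,a')\le\frac\Delta2\|a-a'\|_1$. The triangle inequality, Pinsker's inequality and \eqref{contract} give $\W_p\le\Delta\sqrt{\Res_p/2}+\gamma P\W_p$. Now use $(a+\gamma b)^2\le a^2/(1-\gamma)+\gamma b^2$ and Jensen's inequality.
\end{proof}

The next lemma is the splitting inequality, stated at a single state.

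\begin{lemma}\label{split}
Suppose $\T q\le e^\delta q$, and $p(s)$ and $q(s)$ have the same support for every $s$. Suppose $H(s)=\KL(p(s)\|q(s))$ is bounded. Then, pointwise on $S$,
\[
\Big\langle p-\T p,\ \log\frac pq\Big\rangle\ge\Res_p+H-PH-\delta,
\]
where the inner product is over the common support.
\end{lemma}

\begin{proof}
The support of $\T p(s)$ equals that of $\T q(s)$, which is contained in that of $q(s)$. So the left side equals
\[
H+\KL(\T p\|p)-\KL(\T p\|q).
\]
By the hypothesis on $q$, joint convexity of $\KL$, and data processing for the stochastic matrix $M$,
\begin{align*}
\KL(\T p(s)\|q(s))&\le\delta+\KL(\T p(s)\|\T q(s))\\
&\le\delta+\E\big[\KL(Mp(s')\|Mq(s'))\mid s\big]\le\delta+PH(s).\qedhere
\end{align*}
\end{proof}

We also need two Lipschitz bounds for the softmax.

\begin{lemma}\label{lip}
Let $a=\sm(\ell)$ and $a'=\sm(\ell')$, and let $q\ge e^{-\Lambda}$ be a probability vector. Then $0\le\KL(a\|q)\le\Lambda$,
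\[
\|a-a'\|_1\le\|\ell-\ell'\|_\infty,\qquad|\KL(a\|q)-\KL(a'\|q)|\le2\Lambda\|\ell-\ell'\|_\infty .
\]
\end{lemma}

\begin{proof}
The derivative of $a$ in a direction $h$ has entries $a_i(h_i-\E_ah)$. Its $\ell_1$-norm is at most the standard deviation of $h$ under $a$, hence at most $\|h\|_\infty$. Let $f=\log(a/q)$, so that $f\le\Lambda$ and $\E_af=\KL(a\|q)\ge0$. The derivative of $\KL(a\|q)$ is $\E_a[h(f-\E_af)]$, and $\E_a|f-\E_af|=2\E_a(f-\E_af)_+\le2\Lambda$.
\end{proof}

Following Tian et al.\ (2023), we treat the curvature of the network as an error in the splitting.

\begin{lemma}\label{step}
In the setting of Theorem \ref{main}, let $q$ be the reference, $H_t=\KL(p_t\|q)$ and $\eta=\varepsilon+2L\omega^2$. Let $\mathcal F_t$ be generated by $s_t$ and all earlier transitions. Then $\|g_t\|^2\le2G^2$, and
\[
\E[(\theta_t-\hat\theta)^Tg_t\mid\mathcal F_t]\le\big(-\tfrac12\Res_t+PH_t-H_t+\delta+\eta^2\big)(s_t).
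\]
\end{lemma}

\begin{proof}
Two probability vectors are at Euclidean distance at most $\sqrt2$, which gives the first claim. Since $\|\theta_t-\hat\theta\|\le2\omega$, Taylor's theorem for each logit gives
\[
\nabla_\theta\ell(s_t,\theta_t)(\theta_t-\hat\theta)=\log\frac{p_t(s_t)}{q(s_t)}+c\mathbf 1+h,\qquad\|h\|_\infty\le\eta(s_t),
\]
for some scalar $c$. The conditional expectation is the inner product of this vector with $(\T p_t-p_t)(s_t)$. Lemma \ref{split} bounds the contribution of the first term, and the second contributes zero. By Pinsker's inequality, the third contributes at most $\eta\sqrt{2\Res_t}\le\frac12\Res_t+\eta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

For bounded functions $f_t$ determined by $\theta_t$, write
\[
\Sigma(f)=\frac1T\sum_{t<T}\E[f_t(s_t')-f_t(s_t)].
\]
Projection does not increase the distance to $\hat\theta$, so
\begin{equation}\label{rec}
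\|\theta_{t+1}-\hat\theta\|^2\le\|\theta_t-\hat\theta\|^2+2\alpha_t(\theta_t-\hat\theta)^Tg_t+2\alpha_t^2G^2 .
\end{equation}
Take expectations, apply Lemma \ref{step}, and sum. Since $s_t\sim\mu$,
\[
\frac1T\sum_{t<T}\E\Res_t(s_t)\le\frac{\omega^2}{\alpha T}+2\alpha G^2+2\delta+2(\epsilon+2L\omega^2)^2+2\Sigma(H).
\]
Rearranging \eqref{respoint} gives
\[
\mathcal E_T\le\frac1T\sum_{t<T}\E\Res_t(s_t)+\frac{2\gamma(1-\gamma)}{\Delta^2}\Sigma(\W^2).
\]
Under i.i.d.\ sampling, $s_t$ and $s_t'$ both have law $\mu$ and are independent of $\theta_t$. Both $\Sigma$ terms vanish, which proves (a).

Under Markov sampling we telescope along the trajectory, in the spirit of Schapire and Warmuth (1996). If $0\le f_t\le a$ and $|f_{t+1}-f_t|\le b$, then
\begin{align*}
\sum_{t<T}[f_t(s_{t+1})-f_t(s_t)]&=f_T(s_T)-f_0(s_0)+\sum_{t<T}(f_t-f_{t+1})(s_{t+1})\\
&\le a+Tb.
\end{align*}
One step changes each logit by at most $\sqrt2\alpha G^2$. Lemma \ref{lip} therefore gives
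\[
\Sigma(H)\le\frac\Lambda T+2\sqrt2\Lambda\alpha G^2,\qquad
\Sigma(\W^2)\le\Delta^2\Big(\frac1T+\sqrt2\alpha G^2\Big).
\]
Part (b) follows from $2\gamma(1-\gamma)\le1/2$ and $\Lambda\ge\log2$. \qed

\subsection{Proof of Corollary \ref{universal}}

We use a standard random-feature comparison, as in Ji and Telgarsky (2020). The network has $G=\sqrt{2N}$, $L=1/(2\sqrt m)$ and $\ell(\cdot,\theta_0)=0$.

For bounded measurable $a$ and a standard Gaussian $w$, let $F_a(s)=\E_w[a(w)\sigma'(\tilde s^Tw)]$. These functions are dense in $L^2(\mu)$. Indeed, suppose $f$ is orthogonal to all of them, and take $a(w)=\int f(s)\sigma'(\tilde s^Tw)\,d\mu$. Then $\E a(w)^2=0$, so $a\equiv0$ by continuity. A finite signed measure with bounded support that annihilates the sigmoid of every affine function is zero (Cybenko, 1989, Lemma 1). Hence $f=0$.

Fix $\delta\in(0,1]$. Choose $a_1,\dots,a_N$ with $\sum_i\mu((F_{a_i}-\log q_{\delta,i})^2)\le\delta$. Define $\hat\theta$ by adding $m^{-1/2}\sum_jb_{jk}a_j(\theta_0^k)$ to the last coordinate of $\theta_0^k$. Then $\|\hat\theta-\theta_0\|\le\omega_0:=\sum_j\|a_j\|_\infty$, and
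\[
\ell_i(s,\hat\theta)=\frac1m\sum_{k,j}b_{ik}b_{jk}\,a_j(\theta_0^k)\,\sigma'(\tilde s^T\theta_0^k)+O(\omega_0^2/\sqrt m).
\]
The sum is an average of $m/2$ independent terms, each bounded by $\omega_0$ and with mean $F_{a_i}(s)$. So $\limsup_m\E\,\mu(\varepsilon^2)\le\delta$. For $\omega\ge\omega_0$, Theorem \ref{main} gives $\limsup_{m,T}\E[\mathcal E_T]\le4\delta$. Since $\delta$ was arbitrary, the claim follows. \qed

\section{Analysis Without Projection}

\subsection{Proof of Theorem \ref{as}(b)}

Here $p_*$ is bounded away from zero. The proof of Lemma \ref{step} applies with $\hat\theta=\theta_*$, $q=p_*$ and $\delta=\eta=0$, and it needs no projection because the logits are linear. Summing \eqref{rec} gives $\sum\alpha_t\E\,\mu(\Res_t)<\infty$.

Let $a_t=\mu(\W_t^2)$. By Lemma \ref{res}, $\sum\alpha_ta_t<\infty$ almost surely, so $\liminf a_t=0$. By Lemma \ref{lip}, $|a_{t+1}-a_t|\le C\alpha_t$. For any $c>0$, each passage of $a_t$ from above $2c$ to below $c$ therefore adds at least $c^2/C$ to $\sum\alpha_ta_t$. There are finitely many such passages, so $a_t\to0$. \qed

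\subsection{Useful Lemmas for the Tabular Case}

Under Markov sampling set $\xi=\mu$. In both sampling models define
\[
F_t=\T p_t-p_t,\qquad\bar g_t(s)=\xi(s)F_t(s).
\]
The positive constants $c,C$ may change from line to line. They depend only on the process, the atoms and $\xi$. The first lemma removes the noise by a standard argument (Benveniste et al., 1990).

\begin{lemma}\label{noise}
Almost surely, $\sum_t\alpha_t(g_t-\bar g_t)$ converges. Consequently $\vartheta_t=\theta_t+\sum_{k\ge t}\alpha_k(g_k-\bar g_k)$ satisfies
\begin{equation}\label{det}
\vartheta_{t+1}=\vartheta_t+\alpha_t\bar g_t,\qquad\vartheta_t-\theta_t\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Under i.i.d.\ sampling, $g_t-\bar g_t$ is a bounded martingale difference, and $\sum\alpha_t^2<\infty$. Under Markov sampling, its block $s$ has the additional term $(1\{s_t=s\}-\mu(s))F_t(s)$. By irreducibility there is an $f$ with $f-Pf=1_{\{s\}}-\mu(s)$. The additional term then equals
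\[
[f(s_{t+1})-Pf(s_t)]F_t(s)+[f(s_t)-f(s_{t+1})]F_t(s).
\]
The first part is a bounded martingale difference. In the second, the bracket has bounded partial sums. Also $\alpha_tF_t\to0$, and
\[
\|\alpha_{t+1}F_{t+1}-\alpha_tF_t\|\le C(\alpha_t-\alpha_{t+1}+\alpha_t^2)
\]
is summable. Summation by parts completes the proof.
\end{proof}

Let $S_0$ and $S_1$ be the recurrent and the transient states. Choose the stationary distribution $\mu$ to have support $S_0$. Let $P_1$ be the restriction of $P$ to $S_1$, and put $\nu=\mathbf 1^T(I-P_1)^{-1}$ on $S_1$ and $\nu=0$ on $S_0$. Then $\nu\ge1$ on $S_1$, and
\begin{equation}\label{green}
\nu-\nu P=1\ \text{on }S_1,\qquad\nu-\nu P\ge-C\mu\ \text{on }S_0 .
\end{equation}

Let $B=\{(s,i):p_*(s,i)=0\}$, and let $B_s$ be its part over the state $s$. Put $k_s=N-|B_s|\ge1$. View $\T$ as a nonnegative matrix indexed by pairs $(s,i)$, and let $Q$ be its $B\times B$ block. Since $\T p_*=p_*$, the rows indexed by $B$ vanish outside the columns in $B$. Thus $(\T p)_B=Qp_B$. Since $Q^k\mathsf u_B\to0$, the spectral radius of $Q$ is less than one. If $B$ is empty, the next two lemmas are not needed.

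\begin{lemma}\label{weights}
There is a positive vector $\rho$ on $B$ such that $\rho^T(I-Q)\ge c\mathbf 1^T$, and $\rho_{x'}\le(1+1/N)\rho_x$ whenever $x$ and $x'$ lie in the same $B_s$.
\end{lemma}

\begin{proof}
Let $B^0$ and $B^1$ be the parts of $B$ over $S_0$ and $S_1$. Regard $\mu$ and $\nu$ as row vectors on $B$ that depend only on the state. We have $\sum_i\T_{(s,i),(s',j)}=P(s,s')$. Hence $\mu(I-Q)\ge0$. By \eqref{green}, $\nu(I-Q)$ is at least $1$ on $B^1$ and at least $-C$ on $B^0$.

Since $S_0$ is closed, the nonnegative vector $v=\mathbf 1_{B^0}^T(I-Q)^{-1}$ is supported on $B^0$. Take $\rho^T=\mu+\beta_1v+\beta_2\nu$. The ratio condition holds for small $\beta_1>0$. The first condition then holds for $0<\beta_2<\beta_1/C$.
\end{proof}

Let $\Gamma$ be the symmetric block diagonal matrix on $B$ whose block on $B_s$ is $\xi(s)(I+\mathbf 1\mathbf 1^T/k_s)$. The next lemma keeps the logits on $B$ from climbing back.

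\begin{lemma}\label{noreturn}
Suppose that, for $t_0\le t<t_1$, vectors $y_t$ and $\pi_t>0$ on $B$ satisfy
\[
y_{t+1}=y_t+\alpha_t\Gamma(Q-I)\pi_t,\quad\|\log\pi_t-y_t\|_\infty\le C_0,\quad\|y_{t+1}-y_t\|_\infty\le1 .
\]
Then $\max y_t\le\max y_{t_0}+C_1$ for $t_0\le t\le t_1$, where $C_1$ depends only on $C_0$, the process, the atoms and $\xi$.
\end{lemma}

\begin{proof}
Let $Y_t=y_t-(\max y_{t_0})\mathbf 1$ and
\[
\Psi(Y)=\max\{\lambda^TY:\ \lambda\ge0,\ \Gamma\lambda\le\rho\}.
\]
The feasible set is compact and contains a positive multiple of each basis vector. So
\[
c(\max Y)_+\le\Psi(Y)\le C(\max Y)_+ .
\]
Suppose $h=\max Y_{t+1}>0$, and let $\lambda$ attain $\Psi(Y_{t+1})$. Call $x$ \emph{tight} if $(\Gamma\lambda)_x=\rho_x$, and \emph{slack} otherwise. On $B_s$ the constraints read
\[
\lambda_x+b\le\rho_x/\xi(s),\qquad b=\frac1{k_s}\sum_{x'\in B_s}\lambda_{x'}.
\]

First, every tight $x$ has $\lambda_x>0$. Otherwise $b=\rho_x/\xi(s)>0$, and the ratio condition gives $\lambda_{x'}\le b/N$ on $B_s$. Summing over $B_s$ yields $k_sb<b$, which is impossible.

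Next, let $x\in B_s$ be slack, and let $E$ be the set of tight indices in $B_s$. Moving $\lambda$ in the direction $\mathbf 1_{\{x\}}-\mathbf 1_E/(k_s+|E|)$ leaves the tight constraints unchanged. By the previous paragraph, a small move is feasible. Optimality of $\lambda$ gives
\[
Y_{t+1,x}\le\frac{|E|}{k_s+|E|}\,h\le h-\frac hN .
\]
Hence $\pi_{t,x}\le e^{2C_0+2-h/N}\|\pi_t\|_1$ for every slack $x$.

Since $0\le\Gamma\lambda\le\rho$ and $Q\ge0$,
\begin{align*}
\Psi(Y_{t+1})-\Psi(Y_t)&\le\alpha_t(\Gamma\lambda)^T(Q-I)\pi_t\\
&\le\alpha_t\Big(\rho^T(Q-I)\pi_t+\sum_{x\text{ slack}}\rho_x\pi_{t,x}\Big)\\
&\le\alpha_t\|\pi_t\|_1\big(-c+Ce^{2C_0-h/N}\big).
\end{align*}
This is negative once $h$ exceeds a constant $h_0>0$. In every case, then, $\Psi(Y_{t+1})\le\max\{\Psi(Y_t),Ch_0\}$. As $\Psi(Y_{t_0})=0$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{as}(a)}

By Lemma \ref{noise}, it suffices to prove a deterministic statement.

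\begin{proposition}\label{path}
If \eqref{det} holds for all large $t$, with $\alpha_t\to0$ and $\sum\alpha_t=\infty$, then $p_t\to p_*$.
\end{proposition}

\begin{proof}
\emph{Step 1: a subsequence converges.} Fix $\delta\in(0,1]$ and let $H_t=\KL(p_t\|q_\delta)$. For $w\in\{\mu,\nu\}$, put
\[
A_t=\sum_s\frac{w(s)}{\xi(s)}\|\vartheta_t(s)-\log q_\delta(s)\|^2 .
\]
The vectors $F_t(s)$ are bounded and sum to zero. So \eqref{det} and Lemma \ref{split} give
\[
A_{t+1}\le A_t-2\alpha_t\,w(\Res_t+H_t-PH_t-\delta)+o(\alpha_t).
\]
Write $\mathrm{Av}(a_t)=\limsup_T\sum_{t<T}\alpha_ta_t/\sum_{t<T}\alpha_t$.

Taking $w=\mu$ gives $\mathrm{Av}(\mu(\Res_t))\le\delta$ for every $\delta$, so this average is zero. By Lemma \ref{res}, $\mathrm{Av}(\mu(\W_t^2))=0$. The function $\KL(\cdot\|q_\delta(s))$ is continuous on the simplex, and therefore $\mathrm{Av}(\mu(H_t))=\mu(\KL(p_*\|q_\delta))$.

Taking $w=\nu$ and using \eqref{green} now gives
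\[
\mathrm{Av}(\nu(\Res_t))\le C\delta+C\mu(\KL(p_*\|q_\delta)).
\]
The right side tends to zero with $\delta$. Since $\mu+\nu$ is positive on $S$, we get $\liminf_t\max_s\Res_t(s)=0$. By Lemma \ref{res}, $p_t\to p_*$ along a subsequence.

\emph{Step 2: contraction on the support of $p_*$.} Let $d(s)$ be a vector on the support of $p_*(s)$ with entries summing to zero. Define the prediction $p^d(s)\propto p_*(s)e^{d(s)}$, and let $H=\KL(p^d\|p_*)$. The log-sum-exp function is smooth, and it is strongly convex on bounded sets of zero-sum vectors. So, for $\|d\|\le1$,
\[
\W_{p^d}(s)\ge c\|d(s)\|,\qquad H(s)\le C\|d(s)\|^2 .
\]
Lemma \ref{res} then gives $\mu(H)\le C\mu(\Res_{p^d})$ and $\max_s\Res_{p^d}(s)\ge c\|d\|^2$.

Take $w=\mu+\beta_0\nu$ with a small fixed $\beta_0>0$. By \eqref{green} and Lemma \ref{split} with $q=p_*$,
\begin{equation}\label{local}
w(\langle d,\,p^d-\T p^d\rangle)\ge(1-C\beta_0)\mu(\Res_{p^d})+\beta_0\nu(\Res_{p^d})\ge c\|d\|^2 .
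\end{equation}

Let $d_t(s)$ be $\vartheta_t(s)-\log p_*(s)$ on the support of $p_*(s)$, centered to sum to zero. For $x\in B_s$, let $y_{t,x}$ be $\vartheta_{t,x}$ minus the average of $\vartheta_t(s)$ over that support. We use $\max\emptyset=-\infty$.

The distribution $\sm(\vartheta_t(s))$ gives mass at most $e^{y_{t,x}}$ to $x\in B_s$. Conditioned on the support of $p_*(s)$, it equals $p^{d_t}(s)$. Hence
\begin{equation}\label{close}
\|p_t-p^{d_t}\|\le C\big(e^{\max y_t}+\|\vartheta_t-\theta_t\|\big).
\end{equation}
Let $U_t=\sum_s\frac{w(s)}{\xi(s)}\|d_t(s)\|^2$, which is comparable to $\|d_t\|^2$. When $\|d_t\|\le1$, expanding the square and using \eqref{local} and \eqref{close} gives
\begin{equation}\label{U}
U_{t+1}\le(1-c\alpha_t)U_t+C\alpha_t\big(e^{\max y_t}+\|\vartheta_t-\theta_t\|+\alpha_t\big).
\end{equation}

\emph{Step 3: the iterates stay close.} The entries of $F_t(s)$ sum to zero, and $(F_t)_B=(Q-I)(p_t)_B$. So \eqref{det} gives
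\[
y_{t+1}=y_t+\alpha_t\Gamma(Q-I)(p_t)_B .
\]
Fix a small $\kappa>0$. By Step 1, there is a $t_0$ with $U_{t_0}\le\kappa$ and $e^{\max y_{t_0}}\le\kappa$, and with $\|\vartheta_t-\theta_t\|+\alpha_t\le\kappa$ for all $t\ge t_0$. Let $t_1$ be the first later time at which $\|d_t\|>1$ or $\max y_t>0$.

For $t_0\le t<t_1$, the log-normalizer at each state is within a constant of the average logit on the support. So $\|\log(p_t)_B-y_t\|_\infty\le C_0$, with $C_0$ independent of $\kappa$. Lemma \ref{noreturn} gives $e^{\max y_t}\le C\kappa$ up to and including time $t_1$. Then \eqref{U} gives $U_t\le C\kappa$ on the same range. For small $\kappa$ this forces $t_1=\infty$. By \eqref{close}, $\limsup_t\|p_t-p_*\|\le C\sqrt\kappa$. Let $\kappa\to0$.
\end{proof}

\section{Proof of Theorem \ref{control}}

We use the process of Section 5. We sample $x$ with probability $\xi_0\le1/2$, and each of the other $2J$ state--action pairs with probability $(1-\xi_0)/(2J)$. In this appendix, $c$, $C$ and $O(\cdot)$ denote absolute constants.

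A nonterminal transition multiplies both moments by $1/2$. So, if the prediction at $x$ has moments $(v,u)$, the mean targets of the two actions at $y_k$ have moments
\begin{equation}\label{targets}
\Big(\frac12,\ \frac58\Big)\qquad\text{and}\qquad\Big(\frac12+\frac\beta2(v-\tau_k),\ \frac78+\frac\beta2u\Big).
\end{equation}

\paragraph{The optimal policy.} The optimal value $v^*$ of $x$ satisfies
\[
v^*=\frac14+\frac\beta{4J}\sum_k(v^*-\tau_k)_+ .
\]
Thus $0\le v^*-\frac14\le\frac1{128J}$, whereas $|\tau_k-\frac14|\ge\frac1{64J}$ for every $k$. The optimal policy is therefore unique, and it takes action $1$ exactly when $k\le J/2$. Let $p_*$ be its categorical fixed point. By \eqref{targets}, $p_*(x)$ has moments $(\frac14,\frac38)+O(1/J)$.

\paragraph{A repelling vector field.} Write the prediction at $x$ as proportional to $e^{az+bz^2}$. In terms of its three logits, $a=(\ell_3-\ell_1)/2$ and $b=(\ell_1+\ell_3)/2-\ell_2$. A target with moments $(v',u')$ moves $(a,b)$ in the direction $(\frac12(v'-v),\frac32(u'-u))$. Consider the field
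\[
f(a,b)=\Big(\tfrac12\big(\tfrac14-v\big),\ \tfrac32\big(\tfrac38+4(v-\tfrac14)-u\big)\Big).
\]
It vanishes at the point $o$ with moments $(\frac14,\frac38)$. The Jacobian of $(v,u)$ with respect to $(a,b)$ is the covariance matrix of $(z,z^2)$, so
\[
\nabla f(o)=\begin{pmatrix}-1/2&0\\6&-3/2\end{pmatrix}\begin{pmatrix}5/16&5/32\\5/32&15/64\end{pmatrix}.
\]
This matrix has trace $55/128$ and positive determinant. Both eigenvalues therefore have positive real part.

By the Lyapunov equation, there is a positive definite quadratic form $\Omega$, centered at $o$, with $\nabla\Omega\cdot f>0$ in a punctured neighborhood of $o$. Fix $c_1>0$ small enough that $\nabla\Omega\cdot f\ge c>0$ and $|v-\frac14|<\frac1{64}$ on the shell $\{c_1\le\Omega\le2c_1\}$, and that $\Omega(0,0)>3c_1$. These choices do not depend on $J$. Below, $J$ is chosen large, and then $\xi_0$ and $\kappa\le J^{-2}$ are chosen small in terms of $J$.

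\paragraph{Removing the noise.} Let $\bar g_t$ be the conditional mean of the control update given the past, and define $\vartheta_t$ as in Lemma \ref{noise}. The same martingale argument gives \eqref{det}. By Doob's inequality, with probability at least $1-C\kappa^{-2}\sum_t\alpha_t^2$,
\[
\|\vartheta_t-\theta_t\|\le\kappa\quad\text{for all }t.
\]
We work on this event. We may also assume $\alpha_t\le\kappa$ for all $t$, since otherwise the probability bound is vacuous.

\paragraph{The actions track their targets.} Fix an action at some $y_k$. Let $\pi_t$ be its target \eqref{targets}, computed from $\vartheta_t(x)$. Let $D_t$ be the centered difference between its block of $\vartheta_t$ and $\log\pi_t$.

For large $J$, the entries of $\pi_t$ are at least $1/20$. So $\|D_0\|\le C_0$ for an absolute constant $C_0$, and $\|\log\pi_{t+1}-\log\pi_t\|\le C\xi_0\alpha_t$. While $\|D_t\|\le C_0+1$, strong convexity of log-sum-exp gives
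\[
\langle D_t,\ \sm(\log\pi_t+D_t)-\pi_t\rangle\ge c\|D_t\|^2 .
\]
The action is sampled with probability at least $1/(4J)$, so
\[
\|D_{t+1}\|^2\le(1-c\alpha_t/J)\|D_t\|^2+C\alpha_t(\xi_0+\kappa).
\]
For small $\xi_0$ and $\kappa$, induction yields
\[
\|D_t\|^2\le C_0^2\exp\Big(-\frac cJ\sum_{j<t}\alpha_j\Big)+CJ(\xi_0+\kappa).
\]
Hence $\|D_t\|\le J^{-2}$ for every action once $\sum_{j<t}\alpha_j\ge T_J$, where $T_J$ depends only on $J$. Let $t_0$ be the first such time. Until then, $\vartheta_t(x)$ stays within $\kappa+C\xi_0(T_J+1)$ of zero. For small $\xi_0$ and $\kappa$ we therefore have $\Omega(\vartheta_{t_0}(x))>2c_1$.

\paragraph{The iterates cannot cross the shell.} Let $t\ge t_0$, and let $v$ be the mean computed from $\vartheta_t(x)$. By \eqref{targets}, the predicted advantage of action $1$ at $y_k$ is $\frac\beta2(v-\tau_k)+O(J^{-2})$. So the greedy action is $1\{v>\tau_k\}$, except possibly when $|v-\tau_k|=O(1/J)$.

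The thresholds have spacing $1/(32J)$. If $\vartheta_t(x)$ lies in the shell, the fraction of states $y_k$ with greedy action $1$ is thus $\frac12+32(v-\frac14)+O(1/J)$. The mean target at $x$ then has moments
\[
\Big(\frac14,\ \frac38+4\big(v-\tfrac14\big)\Big)+O(1/J).
\]
So the coordinates $(a,b)$ of $\vartheta_t(x)$ move by $\alpha_t\xi_0(f(a,b)+O(1/J))$. For large $J$, this step has positive inner product with $\nabla\Omega$, and it increases $\Omega$ by convexity. For small $\kappa$, no step can jump across the shell. Hence $\Omega(\vartheta_t(x))\ge c_1$ for all $t\ge t_0$. The value of $\Omega$ at $p_*(x)$ is $O(J^{-2})$, which is less than $c_1$ for large $J$. Therefore $p_t$ does not converge to $p_*$.

\paragraph{Conclusion.} Suppose the greedy policy were optimal for all large $t$. Then \eqref{det} would eventually be the evaluation recursion for that policy, on the finite set of state--action pairs. Proposition \ref{path} would give $p_t\to p_*$, a contradiction. So the greedy policy is suboptimal infinitely often. The optimal policy is unique, so the predicted means cannot converge to the optimal action values. \qed

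\end{document}
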